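# The penalized Croux–Ruiz-Gazen algorithm on rough trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the penalized projection-pursuit algorithm of Bali and Boente (2014) computes when the curves need not be smooth and the penalty is evaluated by finite differences. We consider continuous elliptical processes of infinite rank with known center and a simple first eigenvalue. We assume that smooth functions are dense in the Cameron–Martin space and that the scale estimator is uniformly consistent. Searching among the sample curves adds a multiple of the squared Cameron–Martin norm to the penalty. This leads to a necessary and sufficient condition for consistency when the first principal direction is not a critical point of the penalty. On fine grids, and under bias conditions, we also obtain a Gaussian limit. For an Ornstein–Uhlenbeck process observed at $M\to\infty$ points, a fixed positive smoothing parameter gives a consistent estimator if and only if $n^{1/M}=o(M)$.

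*MSC:* 62F35, 62H25, 60G15

*Keywords:* Cameron–Martin space; Functional principal components; Projection-pursuit; Robust estimation; Roughness penalty

## 1. Introduction

The projection-pursuit estimators of Li and Chen (1985) maximize a robust scale of the projected data over the unit sphere. Croux and Ruiz-Gazen (1996, 2005) made them computable by searching only among the directions of the observations (the *CR algorithm*). For functional data, Bali et al. (2011) combined projection-pursuit with the roughness penalties of Rice and Silverman (1991) and Silverman (1996), and proved consistency of the exact maximizers. Bali and Boente (2014) then proved consistency of the penalized CR algorithm itself, for elliptical processes with smooth trajectories and smoothing parameters that tend to zero.

If the trajectories are rough, every candidate has infinite penalty. Bali and Boente (2014) accordingly regard the algorithm as not properly defined in this case, and suggest using other candidates. A computer nevertheless returns an answer, because it evaluates the penalty on a grid. Their Table 2 records this answer for an Ornstein–Uhlenbeck process. The error decreases slowly with the sample size. On clean data it hardly depends on the scale estimator, and it is larger when the scale is penalized than when the norm is. What is the algorithm computing?

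We answer this question for elliptical processes with known center, under the two assumptions of Section 3. The idea is simple. Rough Gaussian curves typically have nearly equal discrete roughness, so that after normalization the smoothest candidate comes from an unusually large curve. Such a curve points approximately along the first principal direction. The penalty can therefore find this direction with no help from the scale.

The precise answer involves two explicit deterministic sequences, $h_n$ and $d_n$. The search among $n$ sample curves adds $h_n^{-1}$ times the squared Cameron–Martin norm to the penalty (Theorem 3.1). When $h_n\to0$ and $d_n\to\infty$, this hidden term dominates, and the estimator is consistent uniformly over all smoothing parameters. Theorem 3.2 characterizes consistency for arbitrary growing grids and smoothing parameters, provided that the target is not a critical point of the penalty. Theorem 3.3 gives a Gaussian limit at rate $d_n^{1/2}\le(2\log n)^{1/2}$ under additional bias conditions. The same mechanism lets a single smooth outlier capture the estimator, however robust the scale is (Corollary 3.1).

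Three probabilistic results are close to ours. Goodman (1988) proved that a Gaussian sample divided by $(2\log n)^{1/2}$ approaches the Cameron–Martin unit ball; see also Davydov (2011). Theorem 3.1(a) is a self-normalized counterpart, in which the limit set depends on the grid. Zolotarev (1961) showed that the tail of a Gaussian quadratic form is governed by its largest eigenvalue, and we apply his idea to a sequence of indefinite forms. Lambley et al. (2026) showed that small spherical caps for a normalized infinite-dimensional Gaussian element are overwhelmingly heaviest at the leading eigenvectors. These works do not consider roughness penalties. We know of no earlier asymptotic result for the penalized algorithm on rough curves.

Section 2 introduces the estimators and the two sequences, and Section 3 states the main results. Section 4 specializes them to the Ornstein–Uhlenbeck process and compares them with the published simulations. Some final comments are given in Section 5. The proofs are in the Appendix.

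## 2. The penalized estimator on a grid

### 2.1. Preliminaries

Let $\mathcal H=L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal H_S$ be the Sobolev space of functions with $f''\in\mathcal H$. Write $\lceil f,g\rceil=\langle f'',g''\rangle$ and $\Psi(f)=\lceil f,f\rceil$, with $\Psi=\infty$ outside $\mathcal H_S$.

Throughout, $X_1,\dots,X_n$ are independent copies of $X=VG$. Here $G$ is a centered Gaussian process with continuous trajectories on $[0,1]$, and $V>0$ is independent of $G$. The covariance operator of $G$ is
$$\Gamma=\sum_{j\ge1}\lambda_j\,\phi_j\otimes\phi_j,\qquad \lambda_1>\lambda_2\ge\lambda_3\ge\dots>0 .$$
Every elliptical element of infinite rank is a Gaussian scale mixture (Boente et al., 2014, Proposition 2.1). As in the theory of Bali and Boente (2014), the center is known and equal to zero.

The Cameron–Martin space of $G$ is $\mathcal K=\Gamma^{1/2}\mathcal H$, with $\|f\|_{\mathcal K}^2=\sum_j\langle f,\phi_j\rangle^2/\lambda_j$. Its elements are continuous functions, and
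$$\|f\|^2\le\lambda_1\|f\|^2_{\mathcal K},\quad\text{with equality only for multiples of }\phi_1. \tag{1}$$
We put $\mathcal K_S=\mathcal K\cap\mathcal H_S$.

### 2.2. The estimators

The curves are recorded at $t_j=j/M$, $1\le j\le M$, where $M=M_n\to\infty$. Let $R_nx$ be the step function equal to $x(t_j)$ on $((j-1)/M,j/M]$, so that inner products become Riemann sums. The numerical penalty is
$$\Psi_n(x)=\Psi_n(R_nx)=M^3\sum_{j=2}^{M-1}\{x(t_{j+1})-2x(t_j)+x(t_{j-1})\}^2 .$$

Let $s_n(\alpha)$ be a scale estimator computed from $\langle\alpha,R_nX_i\rangle$, $1\le i\le n$. The candidates are $\alpha_i=R_nX_i/\|R_nX_i\|$. For $\rho,\nu\ge0$, the algorithm returns
$$\widehat\phi=\widehat\phi_{\rho,\nu}\in\operatorname*{argmax}_{\alpha\in\{\alpha_1,\dots,\alpha_n\}}\frac{s_n^2(\alpha)-\rho\Psi_n(\alpha)}{1+\nu\Psi_n(\alpha)} . \tag{2}$$
The choice $\nu=0$ penalizes the scale, and $\rho=0$ penalizes the norm. We always adjust the sign so that $\langle\widehat\phi,\phi_1\rangle\ge0$. For deterministic sequences $\rho_n,\nu_n$, the total amount of smoothing is $\tau_n=\rho_n+\lambda_1\nu_n$, which we take to be positive.

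### 2.3. Two sequences attached to the grid

Let $b_{n,1}\ge b_{n,2}\ge\cdots$ be the eigenvalues of the covariance matrix of the variables $M^{3/2}\{G(t_{j+1})-2G(t_j)+G(t_{j-1})\}$. For $\eta>0$, set
$$D_n(\eta)=\prod_j(1+\eta b_{n,j}),\qquad m_n(\eta)=\sum_j\frac{\eta b_{n,j}}{1+\eta b_{n,j}} .$$
We define $h_n$ and $d_n$ by
$$D_n(h_n)=n^2,\qquad d_n=m_n(h_n). \tag{3}$$
Assumption A2 below and Lemma A.1 give $\liminf b_{n,1}>0$, so these quantities and the candidates are well defined for large $n$. Since $m_n\le\log D_n$, we have $d_n\le2\log n$.

Let $r_n=\sum_jb_{n,j}/b_{n,1}$. If $h_nb_{n,1}\le1$, then $d_n\ge h_n\sum_jb_{n,j}/2\ge\log n$. Otherwise, $d_n\ge m_n(1/b_{n,1})\ge r_n/2$. Hence
$$d_n\ge\min(\log n,\ r_n/2). \tag{4}$$
The variance of $\Psi_n(G)/\mathbb E\Psi_n(G)$ lies between $2/r_n^2$ and $2/r_n$. Thus $r_n\to\infty$ says that the discrete roughness obeys a law of large numbers of the kind introduced by Baxter (1956).

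Moreover, $d_n\ge r_nh_nb_{n,1}/(1+h_nb_{n,1})$. So if $\log n=o(r_n)$, then $h_nb_{n,1}\to0$, which gives $h_n\to0$ and $d_n\sim2\log n$. For example, $r_n\asymp M$ for every fractional Brownian motion, because its second differences have summable correlations that do not depend on $M$.

## 3. Consistency and asymptotic distribution of the approximated estimators

Let $\Gamma_n$ be the covariance operator of $R_nG$. We use two assumptions.

**A1.** $\Delta_n=\sup_{\|\alpha\|=1}|s_n^2(\alpha)-\langle\Gamma_n\alpha,\alpha\rangle|\xrightarrow{p}0$.

**A2.** $\mathcal K_S$ is dense in $(\mathcal K,\|\cdot\|_{\mathcal K})$.

Assumption A1 is the grid version of the assumption used by Bali and Boente (2014). It presupposes that a constant has been moved between $V$ and $G$ so that $V\xi$ has unit scale, where $\xi\sim N(0,1)$ is independent of $V$. It then holds for weakly continuous scale functionals. Indeed, for these, weak convergence of distributions on $\mathcal H$ implies uniform convergence of the projected scales (Bali et al., 2011, Theorem 6.2). Lemma A.4 gives rates for $\Delta_n$.

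Assumption A2 does not ask for smoothness of the trajectories or of $\phi_1$. It holds for every stationary $G$. In that case $\mathcal K$ consists of the functions $\int e^{it\omega}g(\omega)F(d\omega)$, with $F$ the spectral measure and $g\in L^2(F)$, and truncating $g$ produces analytic functions. The same argument covers processes with stationary increments that start at zero. Assumption A2 also holds for smooth trajectories, since then $\mathcal K\subset\mathcal H_S$.

For $f\in\mathcal K$ and $0<h\le\infty$, define the *effective penalty*
$$\Psi^{(h)}(f)=\Psi(f)+h^{-1}\|f\|_{\mathcal K}^2 .$$
For $0<h<\infty$, let $\mathcal E_h=\{f\in\mathcal K_S:\|f\|^2_{\mathcal K}+h\Psi(f)\le1\}$. Let $\mathcal E_0$ be the unit ball of $\mathcal K$. Finally, define the self-normalized curves
$$Y_i=\frac{R_nX_i}{\{h_n\Psi_n(X_i)\}^{1/2}},\qquad\text{so that}\qquad \alpha_i=\frac{Y_i}{\|Y_i\|},\quad h_n\Psi_n(\alpha_i)=\frac1{\|Y_i\|^2}. \tag{5}$$

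**Theorem 3.1.** *Assume that A2 holds and that $h_n\to h\in[0,\infty)$. If $h=0$, assume also that $d_n\to\infty$.*

(a) *The Hausdorff distance in $\mathcal H$ between $\{Y_1,\dots,Y_n\}$ and $\mathcal E_h$ tends to zero in probability.*

(b) *If $h=0$, the candidate that minimizes $\Psi_n$ converges in probability to $\phi_1$, up to sign. If A1 also holds, then*
$$\sup_{\rho,\nu\ge0}\|\widehat\phi_{\rho,\nu}-\phi_1\|\xrightarrow{p}0 .$$

(c) *Suppose that $h>0$, that A1 holds and that $(\rho,\nu)\ne(0,0)$ is fixed. Then the distance from $\widehat\phi_{\rho,\nu}$ to the set*
$$\operatorname*{argmax}_{f\in\mathcal K_S,\ \|f\|=1}\ \frac{\langle\Gamma f,f\rangle-\rho\Psi^{(h)}(f)}{1+\nu\Psi^{(h)}(f)}$$
*tends to zero in probability.*

By (1), the added term in $\Psi^{(h)}$ is minimized on the unit sphere exactly at $\pm\phi_1$. This is why the smoothing bias disappears when $h=0$. Being uniform, part (b) covers every data-driven choice of the smoothing parameters.

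We say that $\phi_1$ is *critical* if $\phi_1\in\mathcal H_S$ and $\lceil\phi_1,g\rceil=0$ for all $g\in\mathcal K_S$ orthogonal to $\phi_1$. This is the special case in which the penalty is stationary at the target, as happens when $\phi_1$ is affine.

**Theorem 3.2.** *Assume that A1 and A2 hold, and consider the conditions*
$$\text{(i)}\ \ \min(h_n,\tau_n)\to0,\qquad\qquad\text{(ii)}\ \ d_n+h_n/\tau_n\to\infty .$$

(a) *Under* (i), *$\widehat\phi\xrightarrow{p}\phi_1$ if and only if* (ii) *holds.*

(b) *If $\phi_1$ is not critical, then $\widehat\phi\xrightarrow{p}\phi_1$ if and only if both* (i) *and* (ii) *hold.*

For smooth trajectories, $\sum_jb_{n,j}\le\mathbb E\Psi(G)<\infty$, so $h_n\to\infty$. The two conditions then reduce to $\tau_n\to0$, which is the hypothesis of Bali and Boente (2014). By (4), $\tau_n\to0$ also suffices whenever $r_n\to\infty$. The following example shows that it does not always suffice.

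**Example 3.1.** Let $N_k=4^{k^2}$ and
$$G(t)=\xi_0+\sum_{k\ge1}2^{-k}\{\xi_k\cos(2\pi N_kt)+\xi_k'\sin(2\pi N_kt)\},$$
with independent standard normal coefficients. This process is stationary, and $\phi_1\equiv1$. Take $M=2N_n$. On the grid, the terms with $k>n$ are constant, and the $n$th term is $2^{-n}\xi_n(-1)^j$. Hence $b_{n,1}\ge4^{-n}M^4$, while $\sum_{j\ge2}b_{n,j}=O(N_{n-1}^4)$. Since $h_n\le n^2/b_{n,1}$, we get $nh_n\to0$ and $d_n\le1+o(1)$. With $\tau_n=1/n$, the estimator is therefore inconsistent for every scale satisfying A1.

To state the limit distribution, put
$$\theta_n=\frac{\lambda_1(\nu_n+\lambda_1h_n)}{\tau_n},\qquad \delta_n=\sup_{\|f\|_{\mathcal K}\le1}\|R_nf-f\| .$$

**Theorem 3.3.** *Assume that A1 and A2 hold, that $h_n\to0$ and $d_n\to\infty$, and that $\theta_n\to\theta\in[0,\infty)$. Assume also that*
$$d_n\{h_n\Psi_n(\phi_1)+\delta_n^2+\theta_n\Delta_n\}\xrightarrow{p}0 . \tag{6}$$
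*Then $d_n^{1/2}(\widehat\phi-\phi_1)$ converges in distribution in $\mathcal H$ to $N(0,\Sigma_\theta)$, where*
$$\Sigma_\theta=\sum_{j\ge2}\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)(\lambda_1+\theta\lambda_j)}\,\phi_j\otimes\phi_j .$$

The limit depends neither on the scale estimator nor on the law of $V$. If $h_n/\tau_n\to0$, then $\theta=0$ when the scale is penalized and $\theta=1$ when the norm is penalized, whatever the size of the smoothing parameter. Penalizing the norm is then asymptotically strictly better in each direction $\phi_j$, $j\ge2$.

Since $\Psi_n(\phi_1)\le b_{n,1}/\lambda_1$, condition (6) holds for bounded $\theta_n$ whenever $\log^2n=o(r_n)$ and $(\delta_n^2+\Delta_n)\log n\xrightarrow{p}0$. No smoothness of $\phi_1$ is needed.

**Corollary 3.1.** *Add to the sample one fixed curve $x\in\mathcal H_S$ with $\langle\Gamma x,x\rangle>0$. Assume that A1 holds for the enlarged sample, that A2 holds, and that $h_n\to0$ and $d_n\to\infty$. If $\tau_n/h_n\to\infty$, the algorithm selects $x$ with probability tending to one. If $\tau_n/h_n\to0$, it remains consistent for $\phi_1$.*

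## 4. The Ornstein–Uhlenbeck process

### 4.1. The model

Let $G$ have covariance $\varsigma^2e^{-\beta|s-t|}$, with $\varsigma,\beta>0$, and put $c=2\beta\varsigma^2$. It is classical that $\mathcal K$ is the first-order Sobolev space, with an equivalent norm. The eigenvalues are $\lambda_j=c/(\beta^2+\omega_j^2)$, where $\omega_j>0$ solves $\omega_j=(j-1)\pi+2\arctan(\beta/\omega_j)$. The function $\phi_1$ is proportional to $\cos\{\omega_1(t-1/2)\}$.

**Proposition 4.1.** *For this process, let $q_n=n^{1/M}$. Then $h_n\to0$ if and only if $q_n=o(M)$, and in that case*
$$h_n\sim\frac{q_n(q_n-1)}{cM^2},\qquad d_n\sim\frac{2M(q_n-1)}{2q_n-1}. \tag{7}$$
*Under A1,*
$$\widehat\phi\xrightarrow{p}\phi_1\quad\text{if and only if}\quad\min\left(\tau_n,\ n^{1/M}/M\right)\to0 .$$
*If $q_n^2=o(M)$, $\theta_n\to\theta<\infty$ and $\Delta_n\log n\xrightarrow{p}0$, then the conclusion of Theorem 3.3 holds.*

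Thus a fixed smoothing parameter causes no asymptotic bias until $\log n$ reaches about $M\log M$.

### 4.2. Comparison with the published Monte Carlo study

Model 1 of Bali and Boente (2014) has $\varsigma^2=1/2$, $\beta=0.9\log2$ and smoothing parameter $10^{-5}$. This gives $\lambda_1\approx0.411$, $\operatorname{tr}\Sigma_0\approx0.234$ and $\operatorname{tr}\Sigma_1\approx0.218$. For $M=250$ and their sample sizes, (7) puts $\theta_n$ within $0.04$ of $0$ when the scale is penalized, and within $0.04$ of $1$ when the norm is penalized.

**Table 1.** The first-order approximation $\operatorname{tr}\Sigma_\theta/d_n$, with $d_n$ taken from (7), and the mean squared errors in Table 2 of Bali and Boente (2014) for clean data, the standard deviation and $M=250$.

| $n$ | 50 | 100 | 250 | 500 | 1000 | 5000 |
|---|---|---|---|---|---|---|
| Penalized scale, approximation | 0.0307 | 0.0262 | 0.0219 | 0.0196 | 0.0177 | 0.0145 |
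| Penalized scale, reported | 0.0411 | 0.0369 | 0.0253 | 0.0247 | 0.0208 | 0.0166 |
| Penalized norm, approximation | 0.0285 | 0.0243 | 0.0204 | 0.0182 | 0.0164 | 0.0134 |
| Penalized norm, reported | 0.0354 | 0.0348 | 0.0244 | 0.0233 | 0.0190 | 0.0155 |

No constant has been fitted. Although $d_n$ is only about 8 to 16, the approximation falls short of the reported values by just 13% to 30%. The predicted ratio between the two estimators is $1.08$, and the six reported ratios also average $1.08$.

This comparison is only illustrative. Theorem 3.3 concerns distributions rather than means, the simulations used an estimated center, and their numerical approximation of $\Psi$ is not specified.

## 5. Concluding remarks

When $h_n\to0$, $d_n\to\infty$ and $\tau_n\gg h_n$, the penalized CR algorithm behaves as an extreme-value estimator. It is consistent under our assumptions, but its rate under (6) is at best $(\log n)^{1/2}$, and a robust scale does not protect it. The outliers simulated by Bali and Boente (2014) were rougher than the clean curves, so the penalty worked against them. Corollary 3.1 shows that smooth outliers have the opposite effect, even if their norm is very small.

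We have treated the first direction, with known center and no measurement error. The limit distribution when $\theta_n\to\infty$, where the penalty is too weak to dominate the selection, is not covered by Theorem 3.3.

## Appendix. Proofs

Dividing the data by $\lambda_1^{1/2}$ and $\rho$ by $\lambda_1$ multiplies $h_n$ by $\lambda_1$. It leaves $\widehat\phi$, $d_n$, $\theta_n$ and $\Sigma_\theta$ unchanged. We therefore assume that $\lambda_1=1$, except in the proof of Proposition 4.1. We write "w.h.p." for "with probability tending to one". All the arguments apply equally along subsequences.

Since $m_n(\eta)=\eta(\log D_n)'(\eta)$, we have, for $L>1$,
$$m_n(\eta)\le m_n(L\eta)\le Lm_n(\eta),\qquad L^{m_n(\eta)}\le\frac{D_n(L\eta)}{D_n(\eta)}\le L^{m_n(L\eta)} . \tag{A.1}$$
Also, $1/D_n(\eta)\ge1-m_n(\eta)$.

Put $\kappa_n=\nu_n/\tau_n\in[0,1]$ and $\ell_n=1-s_n^2$. Let $y$ be one minus the criterion in (2). Then $1-\kappa_ny\ge0$ and $y/(1-\kappa_ny)=\tau_n\mathcal L_n$, where
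$$\mathcal L_n(\alpha)=\frac{\ell_n(\alpha)/\tau_n+\Psi_n(\alpha)}{1-\kappa_n\ell_n(\alpha)}\in(-\infty,\infty]. \tag{A.2}$$
Thus the algorithm minimizes $\mathcal L_n$ over the candidates.

Let $T:\mathcal K\to\mathcal H$ be the inclusion and let $T_n=R_nT$. The squared Hilbert–Schmidt norm of $T_n-T$ is $\mathbb E\|R_nG-G\|^2$, which tends to zero. Its operator norm is $\delta_n$. Moreover, $\Gamma=TT^*$ and $\Gamma_n=T_nT_n^*$. Define the non-negative operator $B_n$ on $\mathcal K$ by $\langle B_nf,f\rangle_{\mathcal K}=\Psi_n(f)$. Its non-zero eigenvalues are the non-zero $b_{n,j}$.

Let $\mathcal K_n\subset\mathcal K$ be the finite-dimensional orthogonal complement of the functions that vanish on the grid. Both $T_n$ and $B_n$ vanish on $\mathcal K_n^\perp$. There is a standard Gaussian vector $Z$ in $\mathcal K_n$ such that
$$U:=R_nG=T_nZ,\qquad\Psi_n(U)=\langle B_nZ,Z\rangle_{\mathcal K}.$$
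The factor $V$ cancels from $\alpha_i$ and $Y_i$. We write $\alpha=U/\|U\|$ for a generic candidate.

We use exponential tilting, a standard device for small deviations (see Lifshits, 1997). Let $Q_\eta$ have density $D_n(\eta)^{1/2}e^{-\eta\Psi_n(U)/2}$ with respect to $\mathbb P$. Under $Q_\eta$:

- $Z$ is centered Gaussian in $\mathcal K_n$, with covariance $(I+\eta B_n)^{-1}$;
- $\eta\Psi_n(U)$ has mean $m_n(\eta)$ and variance at most $2m_n(\eta)$;
- the covariance of $U$ is at most $\Gamma_n$, so $\mathbb E_{Q_\eta}\|U\|^2\le C_0:=\sup_n\operatorname{tr}\Gamma_n$.

We also use two classical Gaussian inequalities (Bogachev, 1998). First, for a symmetric Borel set $\mathcal C$ and $f\in\mathcal K$,
$$\mathbb P(G\in f+\mathcal C)\ge e^{-\|f\|_{\mathcal K}^2/2}\,\mathbb P(G\in\mathcal C). \tag{A.3}$$
Second, an $l$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t>0$ with probability at most $e^{-t^2/(2l^2)}$.

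**Lemma A.1.** (a) *If step functions $g_n$ on the $n$th grid converge to $g$ in $\mathcal H$, then $\liminf\Psi_n(g_n)\ge\Psi(g)$.*

(b) *If $f\in\mathcal H_S$, then $\Psi_n(f)\le\Psi(f)$ and $\Psi_n(f)\to\Psi(f)$.*

(c) *If A2 holds and $\eta_n\to0$, then $(I+\eta_nB_n)^{-1}\to I$ strongly on $\mathcal K$.*

**Proof.** For $\varphi\in C_c^\infty(0,1)$, summation by parts and the Cauchy–Schwarz inequality give $|\langle g,\varphi''\rangle|\le\|\varphi\|\liminf\Psi_n(g_n)^{1/2}$. This proves (a).

The second difference of $f$ at $t_j$ equals $M^{-2}\int f''k_j$, where the $k_j$ are triangular probability densities with $\sum_jk_j\le M$. Jensen's inequality gives $\Psi_n(f)\le\Psi(f)$, and (a) then gives the convergence in (b).

Finally, for $f\in\mathcal K_S$,
$$\|f-(I+\eta_nB_n)^{-1}f\|_{\mathcal K}^2\le\eta_n\langle B_nf,f\rangle_{\mathcal K}\le\eta_n\Psi(f).$$
These operators are contractions, so (c) follows from A2. □

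**Lemma A.2.** *Assume that A2 holds. Let $f\in\mathcal K_S$ with $\|f\|=1$, and let $\epsilon>0$. Suppose either that $L_n\to\infty$, or that $L_n=L>1$ is fixed and $d_n\to\infty$. Then w.h.p. some $i\le n$ satisfies*
$$\|\alpha_i-f\|\le\epsilon,\qquad\Psi_n(\alpha_i)\le(1+\epsilon)\{\Psi(f)+L_n\|f\|^2_{\mathcal K}/h_n\}. \tag{A.4}$$

**Proof.** Put $\eta=h_n/L_n$, $m=m_n(\eta)$ and $k=\|f\|_{\mathcal K}\ge1$. Let $\lceil\cdot,\cdot\rceil_n$ be the bilinear form of $\Psi_n$. Let $\mathcal C$ be the symmetric set of step functions $x$ such that
$$\|x\|^2\le8C_0,\qquad|\eta\Psi_n(x)-m|\le4\sqrt m,\qquad|\lceil f,x\rceil_n|\le4\{\Psi(f)/\eta\}^{1/2}.$$
Under $Q_\eta$, the variance of $\lceil f,U\rceil_n$ is $\langle B_n^2(I+\eta B_n)^{-1}f,f\rangle_{\mathcal K}\le\Psi(f)/\eta$. The Markov and Chebyshev inequalities give $Q_\eta(U\in\mathcal C)\ge1/2$. Hence
$$\mathbb P(U\in\mathcal C)\ge\tfrac12D_n(\eta)^{-1/2}e^{m/2-2\sqrt m}.$$

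Let $r=(m/k^2+r_0^2)^{1/2}$, where $r_0>0$ is a constant. By (A.3),
$$p_n:=\mathbb P(U\in rR_nf+\mathcal C)\ge\tfrac12e^{-r_0^2k^2/2}D_n(\eta)^{-1/2}e^{-2\sqrt m}.$$
On this event, $\|U/r-f\|\le\|R_nf-f\|+(8C_0)^{1/2}/r_0$ and
$$\Psi_n(U)\le r^2\Psi(f)+8r\{\Psi(f)/\eta\}^{1/2}+\frac{m+4\sqrt m}{\eta}\le(r^2+8r)\{\Psi(f)+k^2/\eta\}.$$
So, for a large fixed $r_0$ and all large $n$, the event implies (A.4) for $\alpha$. By independence, it remains to show that $np_n\to\infty$.

Let $\Lambda=\log\{n^2/D_n(\eta)\}$. By (A.1), $\Lambda\ge m\log L_n$. Thus $np_n$ is at least a constant multiple of $\exp\{\Lambda/2-2(\Lambda/\log L_n)^{1/2}\}$, and it suffices to show that $\Lambda\to\infty$.

For fixed $L$, this follows from $m\ge d_n/L$. Suppose that $L_n\to\infty$. If $m\ge1/2$, then $\Lambda\ge\frac12\log L_n$. If $m<1/2$, then $D_n(\eta)\le2$, so $\Lambda\ge\log(n^2/2)$. □

**Lemma A.3.** *If A2 holds and $h_n\to h\in(0,\infty)$, then $d_n\to\infty$.*

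**Proof.** Suppose that $d_n\le k$ along a subsequence, with $k$ an integer. At most $2k$ of the numbers $h_nb_{n,j}$ exceed one, and the others sum to at most $2k$. Thus $\sum_{j>2k}b_{n,j}\le2k/h_n$.

The form $\Psi$ on $\mathcal K_S$ is closed and densely defined in $\mathcal K$. Let $B$ be its self-adjoint operator. For a finite-dimensional subspace $F\subset\mathcal K_S$, let $b_j(F)$ be the decreasing eigenvalues of the restriction of $\Psi$ to $F$. Lemma A.1(b) and the min–max principle give
$$\sum_{j>2k}b_j(F)\le2k/h .$$
If $B$ were unbounded, the spectral theorem would provide subspaces with $b_{2k+1}(F)$ arbitrarily large. Hence $B$ is bounded, and $\operatorname{tr}B\le2k\|B\|+2k/h$. But then $2\log n\le h_n\operatorname{tr}B_n\le h_n\operatorname{tr}B$ is bounded, a contradiction. □

**Proof of Theorem 3.1.** By Lemma A.3, $d_n\to\infty$ in all cases.

(a) Let $\mathcal B$ be the unit ball of $\mathcal H$. The set $\mathcal E_h\subset\mathcal B$ is symmetric, convex and compact. Put
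$$\mathcal F_n=\{T_nf:\|f\|_{\mathcal K}^2+h_n\Psi_n(f)\le1\}.$$
Any sequence $f_n$ satisfying these constraints has a subsequence converging weakly in $\mathcal K$ to some $f$. Along it, $T_nf_n\to f$ in $\mathcal H$, and $f\in\mathcal E_h$ by Lemma A.1(a). Therefore, for $0<\epsilon<1$ and large $n$,
$$\mathcal F_n\subset\mathcal E_h+(\epsilon/2)\mathcal B\subset(1-\epsilon/4)(\mathcal E_h+\epsilon\mathcal B).$$

Let $N$ be the norm whose unit ball is $\mathcal E_h+\epsilon\mathcal B$. Choose $s>1$ with $s(1-\epsilon/4)^2<1$. Under $Q_{sh_n}$, the vector $U$ is the image of a standard Gaussian vector under $T_n(I+sh_nB_n)^{-1/2}$, and this operator maps the unit ball into $\mathcal F_n$. So $N(U)$ is a $(1-\epsilon/4)$-Lipschitz function of that vector, with mean at most $C_0^{1/2}/\epsilon$. Gaussian concentration gives $\mathbb E_{Q_{sh_n}}e^{sN(U)^2/2}\le C$, with $C$ independent of $n$. By (3) and (A.1),
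$$n\mathbb P\{N(U)^2>h_n\Psi_n(U)\}\le CnD_n(sh_n)^{-1/2}\le Cs^{-d_n/2}\to0 .$$
Thus w.h.p. all the $Y_i$ lie in $\mathcal E_h+\epsilon\mathcal B$.

Conversely, let $y\in\mathcal K_S$ satisfy $\|y\|_{\mathcal K}^2+h\Psi(y)=1$. Apply Lemma A.2 to $f=y/\|y\|$, and let $\epsilon\downarrow0$ and $L\downarrow1$ by a diagonal argument. By (5), there are random indices $i_n$ with
$$\alpha_{i_n}\xrightarrow{p}f,\qquad\|Y_{i_n}\|\ge\|y\|-o_p(1).$$
The only point $ty$ with $t\ge1$ in the compact set $\mathcal E_h$ is $y$. The first part of the proof therefore gives $Y_{i_n}\xrightarrow{p}y$.

Such points $y$ are dense in $\mathcal E_h$ for the norm of $\mathcal H$. Indeed, $\mathcal E_h$ is the unit ball of an infinite-dimensional Hilbert space compactly embedded in $\mathcal H$, and the unit sphere is weakly dense in that ball. When $h=0$, A2 allows us to approximate points of this sphere by smooth ones. Taking a finite net of such points completes the proof of (a).

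(b) Fix $\delta>0$. By (a), (1) and the compactness of $\mathcal E_0$, there is $\gamma>0$ with the following property: w.h.p., every candidate at distance at least $\delta$ from $\{\pm\phi_1\}$ has $\|Y_i\|\le1-\gamma$. Under A1, after reducing $\gamma$, these candidates also have $s_n^2(\alpha_i)\le1-\gamma$.

The point $Y_j$ closest to $\phi_1$ satisfies $\|Y_j\|\xrightarrow{p}1$ and, under A1, $s_n^2(\alpha_j)\xrightarrow{p}1$. By (5), it w.h.p. has smaller penalty than all the distant candidates, and under A1 it has larger scale too. For all $\rho,\nu\ge0$, the criterion (2) is strictly increasing in $s_n^2$ and non-increasing in $\Psi_n$. Both claims follow.

(c) The criterion at $\alpha_i$ equals $\{\|Y_i\|^2s_n^2(\alpha_i)-\rho/h_n\}/(\|Y_i\|^2+\nu/h_n)$. From any subsequence, extract one along which (a) and A1 hold almost surely. Whenever $Y_{i_n}\to y$, the criterion converges to
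$$J(y)=\frac{\langle\Gamma y,y\rangle-\rho/h}{\|y\|^2+\nu/h}\in[-\infty,\infty).$$
By (a), the selected points form a relatively compact sequence whose cluster points maximize $J$ over $\mathcal E_h$.

For non-zero $y\in\mathcal K$, the function $t\mapsto J(ty)$ is strictly increasing on $[0,\infty)$. So each maximizer has the form $f/\{h\Psi^{(h)}(f)\}^{1/2}$, with $f\in\mathcal K_S$ and $\|f\|=1$. At such points, $J$ equals the criterion in (c). □

**Proof of Theorem 3.2.** *Sufficiency of* (i) *and* (ii). Passing to subsequences, we may assume that $h_n/\tau_n$ is bounded or tends to infinity. In the first case, $h_n\to0$ and $d_n\to\infty$, so Theorem 3.1(b) applies.

In the second case, $\tau_n\to0$. By A2, there are unit vectors $f\in\mathcal K_S$ arbitrarily close to $\phi_1$. Lemma A.2 with $L_n=(h_n/\tau_n)^{1/2}$ provides a candidate close to $f$ with $\tau_n\Psi_n(\alpha_i)=o_p(1)$. The maximum in (2) is therefore at least $1-o_p(1)$. Since it is at most $s_n^2(\widehat\phi)$, A1 gives $\langle\Gamma\widehat\phi,\widehat\phi\rangle\xrightarrow{p}1$. As $\lambda_2<1$, consistency follows.

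*Necessity of* (ii) *under* (i). Suppose that $d_n\le k$ and $h_n/\tau_n\le k$ along a subsequence. Then $h_n\to0$.

We first show that $h_n\Psi_n(\widehat\phi)=O_p(1)$. Let $L_n\to\infty$ be arbitrary. By Lemma A.2 and A1, w.h.p. some candidate has $s_n^2\ge1/2$ and $h_n\Psi_n\le CL_n$. Hence $h_n\mathcal L_n(\widehat\phi)\le k+2CL_n$. Since $\ell_n\ge-1$ on the unit sphere w.h.p., (A.2) gives $h_n\Psi_n(\widehat\phi)\le3k+4CL_n$ w.h.p. This proves the claim.

Now fix $L\ge1$ and put $\eta=h_n/(4L)$. Let $E_\delta$ be the event that $\alpha$ is within $\delta$ of $\{\pm\phi_1\}$. If $h_n\Psi_n(\alpha)\le L$, then $\eta\Psi_n(U)\le\|U\|^2/4$. By (A.1) and the Cauchy–Schwarz inequality,
$$n\mathbb P\{E_\delta,\ h_n\Psi_n(\alpha)\le L\}\le(4L)^{k/2}\left(\mathbb E_{Q_\eta}e^{\|U\|^2/4}\right)^{1/2}Q_\eta(E_\delta)^{1/2}.$$
The expectation is bounded, because the covariance of $U$ has bounded trace and norm at most $1+o(1)$. By Lemma A.1(c), this covariance converges to $\Gamma$ in trace norm. So, under $Q_\eta$, the vector $U$ converges in distribution to $G$.

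Since $G$ is almost surely not a multiple of $\phi_1$, we get $\lim_{\delta\to0}\limsup_nQ_\eta(E_\delta)=0$. Combining this with $h_n\Psi_n(\widehat\phi)=O_p(1)$ gives, along the subsequence,
$$\lim_{\delta\to0}\limsup_n\mathbb P(\|\widehat\phi-\phi_1\|\le\delta)=0 .$$
This completes the proof of (a).

*Necessity of* (i). Suppose that $\widehat\phi$ is consistent and that (i) fails. Along a subsequence, $h_n\to h\in(0,\infty]$, $\tau_n\to\tau\in(0,\infty]$ and $\kappa_n\to\kappa$. Along a further subsequence, almost surely $\ell_n(\widehat\phi)\to0$ and
$$\liminf\Psi_n(\widehat\phi)\ge\Psi^{(h)}(\phi_1).$$
For $h=\infty$, this inequality is Lemma A.1(a). For $h<\infty$, it follows from Theorem 3.1(a) and (5), since the cluster points of the selected $Y_i$ are multiples of $\phi_1$ that lie in $\mathcal E_h$.

Apply Lemma A.2 with $L_n=h_n^{1/2}$ if $h=\infty$. If $h<\infty$, apply it with $L$ arbitrarily close to one, as Lemma A.3 permits. Since $\widehat\phi$ minimizes (A.2), we obtain
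$$\Psi^{(h)}(\phi_1)\le\frac{\ell(f)/\tau+\Psi^{(h)}(f)}{1-\kappa\ell(f)},\qquad\ell(f)=1-\langle\Gamma f,f\rangle,$$
for every unit vector $f\in\mathcal K_S$. Thus $\phi_1\in\mathcal K_S$, and $\phi_1$ minimizes the right-hand side.

Take $f=\phi_1\cos t+g\sin t$, where $g\in\mathcal K_S$ is a unit vector orthogonal to $\phi_1$. Then $\ell(f)=O(t^2)$ and $\|f\|_{\mathcal K}^2=1+O(t^2)$. Differentiating at $t=0$ gives $\lceil\phi_1,g\rceil=0$. Hence $\phi_1$ is critical, which proves (b). □

**Proof of Theorem 3.3.** Let $\bar\ell_n(\alpha)=1-\langle\Gamma_n\alpha,\alpha\rangle$. Define $\bar{\mathcal L}_n$ by (A.2), with $\bar\ell_n$ in place of $\ell_n$. The values $\bar{\mathcal L}_n(\alpha_i)$ are independent. Note that $\theta_n=\kappa_n+h_n/\tau_n$.

In Steps 1–3, $\eta=\eta_n$ is any deterministic sequence with $\eta/h_n\to1$. Put $\vartheta_n=\kappa_n+\eta/\tau_n$, so that $\vartheta_n\to\theta$, and let
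$$K_n=T_n^*\{I-\vartheta_n(I-\Gamma_n)\}T_n,\qquad A_n=K_n-\eta B_n .$$
Direct substitution gives
$$\langle A_nZ,Z\rangle_{\mathcal K}=\|U\|^2\{1-\kappa_n\bar\ell_n(\alpha)\}\{1-\eta\bar{\mathcal L}_n(\alpha)\}. \tag{A.5}$$
The first two factors on the right are almost surely positive. Thus the event $E_n=\{\eta\bar{\mathcal L}_n(\alpha)<1\}$ coincides with $\{\langle A_nZ,Z\rangle_{\mathcal K}>0\}$.

*Step 1: the largest eigenvalue.* Let $K_n^0$ be diagonal in the orthonormal basis $e_j=\lambda_j^{1/2}\phi_j$ of $\mathcal K$, with entries $\lambda_j\{1-\vartheta_n(1-\lambda_j)\}$. Its first entry is one and the others are at most $\lambda_2$. The difference $K_n-K_n^0$ has operator norm $O(\delta_n)$ and tends to zero in trace norm.

Let $a$ be the largest eigenvalue of $A_n$, with unit eigenvector $v$ chosen so that $\langle v,e_1\rangle_{\mathcal K}\ge0$. Put $w_n=\eta\Psi_n(\phi_1)$. Since $A_n\le K_n$,
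$$\langle K_nv,v\rangle_{\mathcal K}\ge a\ge\langle K_ne_1,e_1\rangle_{\mathcal K}-w_n .$$
It follows that $a\to1$ and
$$\tfrac12(1-\lambda_2)\|v-e_1\|_{\mathcal K}^2\le1-\langle K_n^0v,v\rangle_{\mathcal K}\le w_n+O(\delta_n)\|v-e_1\|_{\mathcal K}.$$
Thus $\|v-e_1\|^2_{\mathcal K}=O(w_n+\delta_n^2)$, and (6) gives
$$\|T_nv-\phi_1\|=o(d_n^{-1/2}). \tag{A.6}$$

Write the other eigenvalues of $A_n$ on $\mathcal K_n$ as $-ac_j$. The inequality $A_n\le K_n$ and the min–max principle yield
$$\min_jc_j\ge-\lambda_2-o(1),\qquad\sum_j\max(-c_j,0)=O(1). \tag{A.7}$$

*Step 2: the remaining spectrum.* Define the following operators on $\mathcal K$:
$$W_n=(I-A_n/a+v\otimes v)^{-1},\qquad J_n=\{I+(\eta/a)B_n\}^{-1},\qquad K_n'=K_n/a-v\otimes v .$$
Then $W_n=J_n+J_nK_n'W_n$, and $J_n\to I$ strongly by Lemma A.1(c). Moreover, $K_n'$ converges in trace norm to the diagonal operator $K'$ whose first entry is zero and whose other entries are $\lambda_j\{1-\theta(1-\lambda_j)\}$.

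Hence $J_nK_n'\to K'$ in trace norm, and $W_n=(I-J_nK_n')^{-1}J_n\to(I-K')^{-1}$ strongly. Also, $W_n-J_n$ is bounded in trace norm. Using (A.1), we obtain
$$\sum_j\frac{c_j}{1+c_j}=\operatorname{tr}(I-W_n)=m_n(\eta/a)+O(1)\sim d_n. \tag{A.8}$$
Since $T_n\to T$ in Hilbert–Schmidt norm and $1-\lambda_j\{1-\theta(1-\lambda_j)\}=(1-\lambda_j)(1+\theta\lambda_j)$, we also have
$$T_n(W_n-v\otimes v)T_n^*\to\Sigma_\theta\quad\text{in trace norm}. \tag{A.9}$$

*Step 3: the law of a candidate given $E_n$.* Write $Z=\xi v+Z^\perp$. Let $\xi_j$ be the coordinates of $Z^\perp$ along the other eigenvectors of $A_n$, and let $S=\sum_jc_j\xi_j^2$. Then $\langle A_nZ,Z\rangle_{\mathcal K}=a(\xi^2-S)$.

Let $Q$ be the law under which the $\xi_j$ are independent $N(0,(1+c_j)^{-1})$. With respect to $Q$, the conditional law of $Z^\perp$ given $E_n$ has density proportional to $g(S)$, where
$$g(s)=e^{s/2}\,\mathbb P(\xi^2>s)\le1,\qquad g(s)\sim\{2/(\pi s)\}^{1/2}\quad\text{as }s\to\infty .$$
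By (A.7) and (A.8), $\mathbb E_QS\sim d_n$ and $\operatorname{var}_QS=O(d_n)$. So $S/d_n\to1$ in $Q$-probability, and $Q(S<d_n/2)=O(1/d_n)$.

The variable $d_n^{1/2}g(S)$ is bounded on $\{S\ge d_n/2\}$, and its integral over the complement is $O(d_n^{-1/2})$. It therefore converges to $(2/\pi)^{1/2}$ in $L^1(Q)$. Consequently, the total variation distance between $Q$ and the conditional law of $Z^\perp$ tends to zero.

Given $E_n$, we now have the following.

- By (A.9), $T_nZ^\perp$ converges in distribution to $N(0,\Sigma_\theta)$.
- The sign of $\xi$ is symmetric and independent of $Z^\perp$.
- Since $\mathbb P(\xi^2>s+t\mid\xi^2>s)\to e^{-t/2}$ as $s\to\infty$, the overshoot $\xi^2-S$ converges in distribution to $\chi^2_2$. In particular, $\xi^2/d_n\to1$ in probability.

By (A.6), $U/\xi=\phi_1+T_nZ^\perp/\xi+o(d_n^{-1/2})$. The derivative of $x\mapsto x/\|x\|$ at $\phi_1$ is the projection onto $\phi_1^\perp$, and this subspace supports $N(0,\Sigma_\theta)$. Adjusting the sign of $\alpha$ and using (A.5), we conclude that, conditionally on $E_n$,
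$$d_n^{1/2}(\alpha-\phi_1)\xrightarrow{D}N(0,\Sigma_\theta),\qquad d_n\{1-\eta\bar{\mathcal L}_n(\alpha)\}\xrightarrow{D}\chi_2^2 . \tag{A.10}$$
The sequence $\eta_n\sim h_n$ was arbitrary. Hence, for any $\epsilon_n\to0$, these convergences hold in the bounded Lipschitz metric uniformly over $|\eta/h_n-1|\le\epsilon_n$.

*Step 4: the selected candidate.* Let $\bar{\mathcal L}_{(1)}\le\bar{\mathcal L}_{(2)}$ be the two smallest values of $\bar{\mathcal L}_n(\alpha_i)$. Let $\widetilde\phi$ be the sign-adjusted minimizer. By (5),
$$h_n\bar{\mathcal L}_n(\alpha_i)=\frac{(h_n/\tau_n)\bar\ell_n(\alpha_i)+\|Y_i\|^{-2}}{1-\kappa_n\bar\ell_n(\alpha_i)} .$$
Here $h_n/\tau_n$ is bounded and $\bar\ell_n\ge-o(1)$. By Theorem 3.1(a), this expression is at least $1-o_p(1)$, uniformly in $i$. It tends to one at the two points closest to $\phi_1$ and $-\phi_1$. Hence $h_n\bar{\mathcal L}_{(1)}$ and $h_n\bar{\mathcal L}_{(2)}$ both tend to one in probability.

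For large $n$ and all $\eta\in[h_n/2,2h_n]$, we have $\langle A_ne_1,e_1\rangle_{\mathcal K}>0$. The quadratic form in (A.5) then vanishes with probability zero. So $h_n\bar{\mathcal L}_n(\alpha)$ has no atom in $[1/2,2]$, and the minimizing index is w.h.p. unique.

Condition on this index being $i$ and on all the other observations. The law of $\alpha_i$ is then that of $\alpha$ given $E_n$, with $\eta=1/\bar{\mathcal L}_{(2)}$. The uniform version of (A.10) gives
$$d_n^{1/2}(\widetilde\phi-\phi_1)\xrightarrow{D}N(0,\Sigma_\theta),\qquad d_nh_n(\bar{\mathcal L}_{(2)}-\bar{\mathcal L}_{(1)})\xrightarrow{D}\chi^2_2 . \tag{A.11}$$

It remains to replace $\widetilde\phi$ by $\widehat\phi$. Both are consistent, the latter by Theorem 3.1(b). So $\ell_n$ and $\bar\ell_n$ are $o_p(1)$ at both. We have $h_n\Psi_n(\widetilde\phi)=O_p(1)$, and then $\mathcal L_n(\widehat\phi)\le\mathcal L_n(\widetilde\phi)$ gives $h_n\Psi_n(\widehat\phi)=O_p(1)$.

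The derivative of $h_n\mathcal L_n$ with respect to $\ell_n$ is $(h_n/\tau_n+\kappa_nh_n\Psi_n)/(1-\kappa_n\ell_n)^2$. Therefore, at both candidates,
$$h_n|\mathcal L_n-\bar{\mathcal L}_n|=O_p(\theta_n\Delta_n)=o_p(1/d_n).$$
This is negligible compared with the gap in (A.11), so $\widehat\phi=\widetilde\phi$ w.h.p. □

**Proof of Corollary 3.1.** Suppose that $\tau_n/h_n\to\infty$. At the added candidate, $\Psi_n$ is bounded and the denominator of (A.2) is w.h.p. bounded away from zero. So $h_n\mathcal L_n=O_p(h_n/\tau_n+h_n)=o_p(1)$ there. On the other hand, Theorem 3.1(a), (5) and A1 give $\min_{i\le n}h_n\mathcal L_n(\alpha_i)\ge1-o_p(1)$. The added candidate is therefore selected w.h.p.

If $\tau_n/h_n\to0$, the second case of the sufficiency proof of Theorem 3.2 applies unchanged, since it only requires one good candidate. □

**Proof of Proposition 4.1.** The covariance of two second differences at lag $k$ is
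$$\frac{2c}M+O(M^{-3})\ \ (k=0),\qquad-\frac cM+O(M^{-3})\ \ (k=1),\qquad O(M^{-4})\ \ \text{uniformly in }k\ge2 .$$
So the covariance matrix of Section 2.3 is $cM^2$ times the tridiagonal matrix with entries $(-1,2,-1)$, plus a matrix of bounded norm. By Weyl's inequality, its eigenvalues are
$$4cM^2\sin^2\{j\pi/(2M-2)\}+O(1),\qquad1\le j\le M-2,$$
uniformly in $j$. Thus $r_n\asymp M$, and $d_n\to\infty$ by (4).

Define
$$F(x)=\int_0^1\log\{1+4x\sin^2(\pi u/2)\}\,du=2\log\frac{1+\sqrt{1+4x}}2 .$$
Then $xF'(x)=1-(1+4x)^{-1/2}\asymp\min(x,1)$. Let $\eta\to0$ and put $x=c\eta M^2$. Comparing Riemann sums of monotone functions with their integrals, we obtain
$$M^{-1}\log D_n(\eta)=F(x)+o\{\min(x,1)\},\qquad M^{-1}m_n(\eta)=xF'(x)+o\{\min(x,1)\}. \tag{A.12}$$
Indeed, both errors are $O\{\eta+M^{-1}\log(1+x)\}$.

The solution of $F(x)=M^{-1}\log n^2$ is $x_n=q_n(q_n-1)$. If $h_n\to0$, then (A.12) gives $ch_nM^2\sim x_n$. This implies $q_n=o(M)$ and, since $\sqrt{1+4x_n}=2q_n-1$, it implies (7). Conversely, if $q_n=o(M)$, then $\eta=2x_n/(cM^2)\to0$. By (A.12), $D_n(\eta)>n^2$ for large $n$, so $h_n\le\eta\to0$.

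The function $g=1-\langle1,\phi_1\rangle\phi_1$ belongs to $\mathcal K_S$ and is orthogonal to $\phi_1$. Moreover, $\lceil\phi_1,g\rceil=-\langle1,\phi_1\rangle\Psi(\phi_1)\ne0$. Hence $\phi_1$ is not critical. The equivalence of $h_n\to0$ and $q_n/M\to0$ holds along every subsequence, so the consistency criterion follows from Theorem 3.2(b).

Finally, $\delta_n=O(1/M)$, $\Psi_n(\phi_1)\le\Psi(\phi_1)$ and $d_n\le\min(M,2\log n)$. If $q_n^2=o(M)$, then $d_nh_n=O(q_n^2/M)\to0$. Thus (6) holds under the stated conditions. □

The last lemma shows that the conditions imposed on $\Delta_n$ are met by two usual scales, normalized as in Section 3.

**Lemma A.4.** *For the standard deviation, $\Delta_n=O_p(n^{-1/2})$ if $\mathbb EV^4<\infty$. For the biweight M-scale about the known center, $\Delta_n=O_p(n^{-1/5})$ if $\mathbb EV^2<\infty$.*

**Proof.** For the standard deviation, $\Delta_n$ is at most the Hilbert–Schmidt distance between $\Gamma_n$ and the sample covariance operator of the $R_nX_i$. This distance has mean square $O(1/n)$.

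The M-scale is the infimum of the $s>0$ for which $n^{-1}\sum_i\chi(\langle\alpha,R_nX_i\rangle/s)\le1/2$, where $\chi$ is the biweight function. Put $\sigma=\langle\Gamma_n\alpha,\alpha\rangle^{1/2}$ and $\psi(u)=\mathbb E\chi(uV\xi)$. The function $\psi$ is increasing on $[0,\infty)$, with $\psi(1)=1/2$ and $\psi'(1)>0$.

Let $\epsilon=n^{-1/5}$. Since $\chi$ is Lipschitz, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) apply. They show that the average above differs from $\psi(\sigma/s)$ by $O_p(\epsilon^{-1}n^{-1/2})=o_p(\epsilon)$, uniformly over $\|\alpha\|=1$ and $s\ge\epsilon$.

As $\sigma$ is bounded, there is $\gamma>0$ such that $\psi\{\sigma/(\sigma+\epsilon)\}\le1/2-\gamma\epsilon$, and $\psi\{\sigma/(\sigma-\epsilon)\}\ge1/2+\gamma\epsilon$ whenever $\sigma\ge2\epsilon$. By monotonicity in $s$, w.h.p. $|s_n(\alpha)-\sigma|\le2\epsilon$ for all unit vectors $\alpha$. □
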